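# A Short Proof of the Concentration of Empirical Distribution Functions in the Lévy Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F_n$ be the empirical distribution function of the coordinates of a random vector in $\mathbf R^n$ whose law satisfies a Poincaré-type inequality with constant $\sigma^2$, and let $F=\mathbf EF_n$. J. H. Kim bounded all moments of the Lévy distance $L(F_n,F)$ by means of characteristic functions and Zolotarev's smoothing inequality. We give a short, self-contained proof of the stronger estimate
$$\|L(F_n,F)\|_p\le 4\sqrt{\sigma p}\;n^{-1/4},\qquad p\ge1,$$
which has no logarithmic factor. Under a logarithmic Sobolev inequality, the same argument replaces $\sqrt p$ by $p^{1/4}$.

# Chapter 1. Introduction

For independent, identically distributed observations, the empirical distribution function lies within order $n^{-1/2}$ of its mean [7]. Independence is not available for the eigenvalues of a random matrix, or for the coordinates of a random point in a convex body. In such models one often knows instead that the joint distribution satisfies a Poincaré-type or a logarithmic Sobolev inequality. Kim [10] showed that either hypothesis alone forces concentration in the Lévy distance, at the rate $n^{-1/4}\log(n+1)$ when the constant in the hypothesis is fixed.

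The purpose of this paper is to prove Kim's theorem directly. The Lévy distance is controlled by the translates of one smoothed step function along a grid. The derivatives of these translates have disjoint supports, so each observation contributes to at most one of them. We may therefore add the moment bounds for all the translates and pay no more than for one.

Chapter 2 states the problem and reviews earlier work. The proof of the main theorem consists of Lemma 3.1 and Sections 4.1–4.2. It starts from the definition of the Poincaré-type inequality and quotes no other result. Chapter 5 treats logarithmic Sobolev inequalities, and Chapter 6 returns to the two models above. The Appendix, which is not needed for the main theorem, uses a separate argument to find the best possible rate for $\mathbf E L(F_n,F)$ under a Poincaré-type inequality with constant 1.

# Chapter 2. The Concentration Problem in the Lévy Metric

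## 2.1 Definitions and Notation

Let $X=(X_1,\dots,X_n)$ have distribution $\mu$ on $\mathbf R^n$. Functions on $\mathbf R^n$ are regarded as random variables under $\mu$, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Put
$$F_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad F=\mathbf EF_n .$$
We use the same letter for a probability measure on the line and for its distribution function. The Lévy distance $L(F_n,F)$ is the least $r\ge0$ such that
$$F_n(x)\le F(x+r)+r\quad\text{and}\quad F(x)\le F_n(x+r)+r\qquad\text{for all }x\in\mathbf R.$$

**Definition 2.1.** Let $\sigma>0$. The measure $\mu$ satisfies PI($\sigma^2$), respectively LSI($\sigma^2$), if for all bounded smooth $f$,
$$\operatorname{Var}(f)\le\sigma^2\,\mathbf E|\nabla f|^2,\qquad\text{respectively}\qquad \operatorname{Ent}(f^2)\le2\sigma^2\,\mathbf E|\nabla f|^2 .$$
Here $\operatorname{Ent}(u)=\mathbf E\,u\log u-\mathbf Eu\,\log\mathbf Eu$.

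Let $\mathcal C$ be the class of bounded $C^1$ functions with bounded gradient. The mollifications of $f\in\mathcal C$ and their gradients converge pointwise and boundedly to $f$ and $\nabla f$. Hence each inequality extends to $\mathcal C$, whether or not $\mu$ has a density. We use the hypotheses only on this class.

## 2.2 Earlier Results

The main theorem of [10] is the following. It is Theorem 4.4 there, and the case $p=1$ is Theorem 4.3.

**Theorem 2.2** *(Kim). Under PI($\sigma^2$), for all $p\ge1$,*
$$\|L(F_n,F)\|_p\le C\sqrt{(1+\sigma)p}\;\frac{\log(n+1)}{n^{1/4}},$$
*where $C$ is an absolute constant.*

Kim applies an $L^p$ form of the Poincaré inequality to the functions $e^{itx}$. The passage from characteristic functions to distribution functions is made by Zolotarev's inequality [12], which is proved in an appendix of [10] by Gaussian smoothing and Fourier inversion. That step is the source of the logarithm, and it disappears from our proof.

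The closest earlier work is that of Bobkov and Götze [4]; see also [5]. Under PI($\sigma^2$), they bound the mean of $W_1=\int|F_n-F|\,dx$ in terms of $n$, $\sigma$ and the spread of the means $\mathbf EX_i$. Under LSI($\sigma^2$), they bound the Kolmogorov distance when $F$ has a bounded density. These theorems do not contain Theorem 2.2: they need extra information, and the inequality $L^2\le W_1$ turns the first into a bound with exponent only $1/6$.

Several ideas used below come from earlier work. Section 3 of [4] partitions an interval, applies the Poincaré inequality in each cell, and uses that the masses of the cells add up to at most one. Translates of a ramp function appear in Guionnet and Zeitouni [8]. Bobkov [3] bounds the Lévy distance for random weighted sums through concentration of Lipschitz functionals. The moment inequalities in Lemmas 3.1 and 5.1 are classical, and we include their proofs. Our contribution is to combine these ideas over the whole line and at the level of $p$-th moments, so that no truncation, Fourier analysis or count of the cells is needed.

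# Chapter 3. Moments under Poincaré-type Inequalities

The following lemma can be found in [4, Lemma 2.2]; see also [1] and [6]. The proof is the standard device of applying the hypothesis to a signed power.

**Lemma 3.1.** *Under PI($\sigma^2$), for all $f\in\mathcal C$ and $p\ge2$,*
$$\|f-\mathbf Ef\|_p\le\sigma p\,\|\nabla f\|_p .$$

*Proof.* The function $\varphi(t)=|t|^{p/2}\operatorname{sign}t$ is $C^1$. By the intermediate value theorem, there is $c\in\mathbf R$ with $\mathbf E\varphi(f-c)=0$. The Poincaré and Hölder inequalities give
$$\|f-c\|_p^p=\operatorname{Var}\varphi(f-c)\le\frac{\sigma^2p^2}4\,\mathbf E\big[|f-c|^{p-2}|\nabla f|^2\big]\le\frac{\sigma^2p^2}4\,\|f-c\|_p^{p-2}\,\|\nabla f\|_p^2 .$$
Thus $\|f-c\|_p\le\frac12\sigma p\|\nabla f\|_p$. Finally, $\|f-\mathbf Ef\|_p\le2\|f-c\|_p$. $\square$

# Chapter 4. Concentration under Poincaré-type Inequalities

## 4.1 Reduction to Smoothed Steps

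Fix a smooth non-increasing function $g$ with $g=1$ on $(-\infty,0]$, $g=0$ on $[1,\infty)$, and $|g'|\le2$. For $h>0$ and $j\in\mathbf Z$, put
$$g_j(t)=g\Big(\frac th-j\Big),\qquad f_j=\int g_j\,dF_n=\frac1n\sum_{i=1}^ng_j(X_i).$$
Then $f_j\in\mathcal C$ and $\mathbf Ef_j=\int g_j\,dF$. Let $M=\sup_j|f_j-\mathbf Ef_j|$.

Given $x\in\mathbf R$, choose $j$ with $x\le jh<x+h$. Since $1_{(-\infty,x]}\le g_j\le1_{(-\infty,x+2h]}$, we have
$$F_n(x)\le f_j\le\mathbf Ef_j+M\le F(x+2h)+M,$$
and in the same way $F(x)\le F_n(x+2h)+M$. Therefore $L(F_n,F)\le\max(2h,M)$, and so
$$L(F_n,F)^p\le(2h)^p+\sum_{j\in\mathbf Z}|f_j-\mathbf Ef_j|^p .\tag{4.1}$$

## 4.2 Moments of the Lévy Distance

Let $p\ge2$. The derivative $g_j'$ is bounded by $2/h$ and vanishes outside $\Delta_j=(jh,(j+1)h)$. Hence
$$|\nabla f_j|^2=\frac1{n^2}\sum_{i=1}^ng_j'(X_i)^2\le\frac4{nh^2}\,F_n(\Delta_j).$$
The intervals $\Delta_j$ are disjoint, so $\sum_jF_n(\Delta_j)^{p/2}\le\sum_jF_n(\Delta_j)\le1$. Thus, at every point of $\mathbf R^n$,
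$$\sum_{j\in\mathbf Z}|\nabla f_j|^p\le\Big(\frac2{h\sqrt n}\Big)^p .\tag{4.2}$$

By Lemma 3.1, $\mathbf E|f_j-\mathbf Ef_j|^p\le K^p\,\mathbf E|\nabla f_j|^p$ with $K=\sigma p$. Taking expectations in (4.1) and using (4.2), we get
$$\mathbf E\,L(F_n,F)^p\le(2h)^p+\Big(\frac{2K}{h\sqrt n}\Big)^p .$$
The choice $h^2=K/\sqrt n$ gives
$$\mathbf E\,L(F_n,F)^p\le2\Big(\frac{4K}{\sqrt n}\Big)^{p/2},\qquad p\ge2.\tag{4.3}$$
So $\|L(F_n,F)\|_p\le2\sqrt{2\sigma p}\;n^{-1/4}$ for $p\ge2$. For $1\le p\le2$, we have $\|L(F_n,F)\|_p\le\|L(F_n,F)\|_2\le4\sqrt\sigma\,n^{-1/4}$. We have proved the main result.

**Theorem 4.1.** *Let $n\ge1$, and suppose that the distribution of $X$ satisfies PI($\sigma^2$). Then, for all $p\ge1$,*
$$\|L(F_n,F)\|_p\le\frac{4\sqrt{\sigma p}}{n^{1/4}} .$$

Since $4\le6\log(n+1)$, Theorem 2.2 follows with $C=6$.

## 4.3 Deviation Inequalities

The next statement sharpens Corollary 4.5 of [10].

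**Corollary 4.2.** *Under PI($\sigma^2$), for all $r>0$,*
$$\mathbf P\{L(F_n,F)>r\}\le2e^{-r^2/\lambda^2},\qquad\lambda=6\sqrt\sigma\,n^{-1/4}.$$

*Proof.* Put $p=r^2\sqrt n/(4e\sigma)$. If $p\ge2$, then (4.3) and Markov's inequality bound the probability by $2e^{-p/2}\le2e^{-p/3}$. If $p<2$, then $2e^{-p/3}>1$, so the same bound holds. It remains to note that $12e<36$. $\square$

# Chapter 5. Concentration under Log-Sobolev Inequalities

The hypothesis entered the proof of (4.3) only through the constant $K$. Under LSI($\sigma^2$), a smaller constant is provided by the following inequality of Aida and Stroock [1], which we prove by their method.

**Lemma 5.1.** *Under LSI($\sigma^2$), for all $f\in\mathcal C$ and $p\ge2$,*
$$\|f-\mathbf Ef\|_p\le\sigma\sqrt p\,\|\nabla f\|_p .$$

*Proof.* We may assume that $\mathbf Ef=0$ and $\|f\|_2>0$. Apply the hypothesis to $1+\varepsilon f$. Since $\operatorname{Ent}((1+\varepsilon f)^2)=2\varepsilon^2\|f\|_2^2+o(\varepsilon^2)$, we obtain $\|f\|_2\le\sigma\|\nabla f\|_2\le\sigma\|\nabla f\|_p$.

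For $2\le q\le p$, apply the hypothesis to $|f|^{q/2}\operatorname{sign}f$ and then use Hölder's inequality:
$$\frac d{dq}\|f\|_q^2=\frac2{q^2}\,\|f\|_q^{2-q}\operatorname{Ent}(|f|^q)\le\sigma^2\|f\|_q^{2-q}\,\mathbf E\big[|f|^{q-2}|\nabla f|^2\big]\le\sigma^2\|\nabla f\|_p^2 .$$
Integration over $[2,p]$ gives $\|f\|_p^2\le\sigma^2(p-1)\|\nabla f\|_p^2$. $\square$

Thus (4.3) holds with $K=\sigma\sqrt p$. This sharpens Theorem 5.9 and Corollary 5.10 of [10].

**Theorem 5.2.** *Under LSI($\sigma^2$), put $\lambda=4\sqrt\sigma\,n^{-1/4}$. For all $p\ge1$ and $r>0$,*
$$\|L(F_n,F)\|_p\le\lambda\,p^{1/4},\qquad\mathbf P\{L(F_n,F)>r\}\le2e^{-r^4/\lambda^4}.$$

*Proof.* The moment bound follows from (4.3) for $p\ge2$, and from (4.3) at $p=2$ for smaller $p$. For the tail, put $p=nr^4/(16e\sigma^2)$. The probability is at most $2e^{-p/4}$, by (4.3) and Markov's inequality if $p\ge2$, and trivially otherwise. Finally, $64e<4^4$. $\square$

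# Chapter 6. Applications

## 6.1 Log-Concave Samples

A recent preprint of Bizeul, Klartag and Lehec [2, Theorem 1.1] proves the Kannan–Lovász–Simonovits conjecture: every isotropic log-concave probability measure on $\mathbf R^n$ satisfies PI($\sigma^2$) with an absolute constant $\sigma$. Given that result, Theorem 4.1 yields
$$\|L(F_n,F)\|_p\le C\sqrt p\;n^{-1/4},\qquad p\ge1,$$
for every isotropic log-concave $X$, with an absolute constant $C$. Corollary 6.2 of [10] is the case $p=1$ with an extra logarithm, stated there conditionally on the conjecture.

## 6.2 Spectra of Random Matrices

Let $X_1\le\dots\le X_n$ be the eigenvalues of a real symmetric matrix $(\xi_{jk}/\sqrt n)$. Suppose that the joint law of $\xi=(\xi_{jk})_{j\le k}$ satisfies PI($\sigma^2$).

The Hoffman–Wielandt inequality [9] says that the ordered spectrum of a symmetric matrix is a 1-Lipschitz function of the matrix in the Hilbert–Schmidt norm. Hence the map $T:\xi\mapsto X$ is $\sqrt{2/n}$-Lipschitz, and so are its mollifications $T_\varepsilon$. Applying the hypothesis to $f\circ T_\varepsilon$ with $f\in\mathcal C$ and letting $\varepsilon\to0$, we see that $\mu$ satisfies PI($2\sigma^2/n$) on $\mathcal C$. Theorem 4.1 then gives Theorem 6.8 of [10] without its logarithm.

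**Corollary 6.1.** *Under these assumptions, $\|L(F_n,F)\|_p\le5\sqrt{\sigma p/n}$ for all $p\ge1$.*

# Appendix A. The Optimal Rate

The exponent $1/4$ is not the best possible. A longer argument reaches the exponent $1/3$, which appears in [4] for other distances and under the extra information mentioned in Section 2.2. We use the standard two-set form of concentration; see [11]. Write $L=L(F_n,F)$, $s=\sigma/\sqrt n$ and $\ell=\log(e+1/s)$.

**Theorem A.1.** *Under PI($\sigma^2$), for all $p\ge1$,*
$$\|L\|_p\le19\,\big(s(p+\ell)\big)^{2/3}.$$

*Proof.* Let $p\ge2$ for now, and put $a=(2ps)^{2/3}$. Let $A,B\subset\mathbf R^n$ be non-empty Borel sets at distance at least $d$, and let $f=\min(d,\operatorname{dist}(\cdot,A))$. Lemma 3.1, applied to the mollifications of $f$, gives $\|f-\mathbf Ef\|_p\le\sigma p$. With $X'$ an independent copy of $X$, it follows that
$$\mu(A)\,\mu(B)\,d^p\le\mathbf E|f(X)-f(X')|^p\le(2\sigma p)^p .\tag{A.1}$$

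Fix $h>0$. For integers $j\ge1$ with $(j+2)h<1$, let $q_j=\min\{t:F(t)\ge jh\}$ and
$$A_j=\{F_n(q_j-)\le(j+1)h\},\qquad B_j=\{F_n(q_j-h)>(j+2)h\}.$$
Since $\mathbf EF_n(q_j-)\le jh$, Markov's inequality gives $\mu(A_j)\ge1/(j+1)>h$. If $y\in B_j$ and $z\in A_j$, then more than $nh$ indices satisfy $y_i\le q_j-h$ and $z_i\ge q_j$. So $|y-z|\ge\sqrt{nh^3}$, and (A.1) yields $\mu(B_j)\le h^{-1}(a/h)^{3p/2}$.

Suppose that $F_n(x)>F(x+h)+3h$ for some $x$. Choose $j\ge1$ with $(j-1)h\le F(x+h)<jh$. Then $(j+2)h<F_n(x)\le1$ and $x+h<q_j$, so $B_j$ occurs. There are fewer than $1/h$ possible values of $j$. The same reasoning for $-X$ handles the other inequality in the definition of $L$. Hence
$$\mathbf P\{L>3h\}\le2h^{-2}(a/h)^{3p/2}.$$
Integrating this bound against $ph^{p-1}\,dh$ over $h>ea$ gives
$$\mathbf E(L/3)^p\le(ea)^p\big(1+a^{-2}e^{-3p/2}\big).$$
If $p\ge\ell$, then $a^{-2}\le s^{-4/3}\le e^{3p/2}$, and so $\|L\|_p\le3\sqrt2\,ea\le19(ps)^{2/3}$. For arbitrary $p\ge1$, apply this with $p+\ell$ in place of $p$. $\square$

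Under PI(1), we thus have $\mathbf EL\le Cn^{-1/3}(\log n)^{2/3}$ for $n\ge2$. The following construction, which combines features of Examples 1 and 2 of [4], shows that this order is attained.

**Proposition A.2.** *There is $c>0$ such that, for all large $n$, some measure on $\mathbf R^n$ satisfying PI(1) has $\mathbf EL\ge c\,n^{-1/3}(\log n)^{2/3}$.*

*Proof.* Put $N=\lfloor n^{1/3}(\log n)^{-2/3}\rfloor$, $m=\lfloor n/N\rfloor$ and $t=\log N/(2\sqrt m)$. Then $m/n\sim1/N$ and $t\sim1/(6N)$.

Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables. It is classical that their joint law satisfies PI(4); see [11]. For each $j\le N$, let a separate block of $m$ coordinates of $X$ equal $j+\xi_j/(2\sqrt m)$, and set any remaining coordinates to $0$. The affine map $\xi\mapsto X$ is $\frac12$-Lipschitz, so $\mu$ satisfies PI(1).

With probability at least $1-e^{-1}$, some $\xi_j$ exceeds $\log N$. For this $j$ and large $n$, no block numbered $j$ or higher contributes to $F_n(j+t)$. On the other hand, block $j$ contributes $\frac mn(1-N^{-1/2})$ to $F(j+t/2)$, and each earlier block contributes at least $\frac mn(1-e^{-2\sqrt m})$. Therefore, for large $n$,
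$$F(j+t/2)-F_n(j+t)\ge\frac mn\big(1-N^{-1/2}\big)-e^{-2\sqrt m}>\frac t2 .$$
This forces $L>t/2$. Hence $\mathbf EL\ge(1-e^{-1})\,t/2$, which has the stated order. $\square$
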